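\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\DIS}{\textsc{Dis}\xspace}
\newcommand{\RQS}{\textsc{Rqs}\xspace}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\eps}{\epsilon}

\title{Online Search with Batched Query-Based Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online search problem, a player sees prices from a known range $[m,M]$ one by one and must accept one of them. Before the game starts, the player may ask $n$ comparison queries about the best price, and up to $H$ of the responses may be wrong. Known algorithms for this problem ask their queries either all at once or one at a time. We ask what can be achieved in $r$ rounds.

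The optimal competitive ratio has the form $(M/m)^{1/(N+1)}$. For fixed $r$ and any $H=o(n)$, we show that $N\sim (n/r)^r/D(r,H)$, where $D(r,H)$ is a Delannoy number. Our main result gives the exact exponential growth rate of $N$ per round, for every batch size and every constant fraction $\tau$ of wrong responses. For large batches and $\tau\le 0.233$, this rate is $\ln\frac1{2\tau}-1+2\tau$, and unequal batch sizes cannot improve it. In contrast, for $\tau=1/3-\delta$ with $\delta$ small, unequal batch sizes raise the optimal rate from $\Theta(\delta)$ to $\Theta(1/\log(1/\delta))$.
\end{abstract}

\section{Introduction}

In \emph{online (time-series) search}, a player holds one asset and is offered a price in $[m,M]$ on each day. The player must accept or reject each offer on the spot, and receives the last one if all others were rejected. The \emph{competitive ratio} is the worst-case ratio of the best price $p^*$ to the accepted price. El-Yaniv et al.~\cite{EFKT} showed that the optimal deterministic ratio is $\sqrt{M/m}$. With $n$ error-free advice bits, it improves to $(M/m)^{1/(2^n+1)}$~\cite{CHKK}.

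Angelopoulos, Kamali and Zhang~\cite{AKZ} studied predictions that consist of responses to $n$ binary queries, at most $H$ of which are wrong. They gave two algorithms that compare $p^*$ with thresholds. The first, \textsc{Rlis}, fixes all its thresholds in advance, and the exponent of $M/m$ in its ratio is about $2H/n$. The second, \textsc{Rbis}, waits for each response before choosing the next threshold, and its exponent is $2^{2H-n/2}$ for $H\le n/4$. Angelopoulos and Kamali~\cite{AK} improved the latter bound, and proved a lower bound, using the search game of Rivest et al.~\cite{RMKWS}. Their algorithm also asks one query at a time.

Interaction with the predictor therefore makes an exponential difference. It can also be the scarce resource, since a forecaster may answer a long questionnaire almost as quickly as a single question. This leads to the question that we study: \emph{how much is one round of queries worth?} Without errors, a round of $k$ queries improves the precision by a factor of $k+1$. With errors the answer is unclear, because the adversary decides how to spread its wrong responses over the rounds.

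Related questions have been studied for games with a liar; see the survey~\cite{Pelc}. For arbitrary subset queries and constant $H$, two batches are asymptotically as good as full adaptivity~\cite{ACDV,EN}. For subset queries asked one at a time and $H=\tau n$, the optimal rate is due to Berlekamp~\cite{Ber} and Zigangirov~\cite{Zig}. Ben-Or and Hassidim~\cite{BH} studied parallel comparisons under random noise. The closest work is by Negro, Parlati and Ritrovato~\cite{NPR}, on parallel binary search with a fixed number of rounds and errors. We know it only through secondary accounts such as~\cite{Tre}, and we claim no novelty for the case in which both $r$ and $H$ are constant.

\subsection{Contribution}

With $r$ rounds of $k$ queries each, so that $n=kr$, the optimal ratio is $(M/m)^{1/(N+1)}$. Here $N=N(k,r,H)$ is the number of price ranges that the queries can tell apart (Lemma~\ref{lem:red}). We study $N$ in three settings.

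\paragraph{The number of rounds is fixed}
Let $D(r,H)=\sum_j 2^j\binom rj\binom Hj$ be the Delannoy number, which counts the points of $\mathbb Z^r$ of $\ell_1$-norm at most $H$. For fixed $r$ and every $H=o(n)$, we show that
\[
N=(1+o(1))\,\frac{(n/r)^r}{D(r,H)},
\]
and that unequal batch sizes do not change this (Theorems~\ref{th:dis} and~\ref{th:dislower}).

\paragraph{A constant fraction of the responses is wrong}
Our main result (Theorems~\ref{th:rqs} and~\ref{th:rqslower}) is that for fixed $\tau\in(0,1/3)$ and $H=\lfloor\tau n\rfloor$, uniformly in $k$,
\[
\ln N=r\,C_k(\tau)+O(r^{4/5}),
\]
where
\begin{equation}\label{eq:C}
g_k(x)=\ln\Bigl(1+k\tanh\frac{x}{2k}\Bigr),\qquad
C_k(\tau)=\max_{x\ge x_k}\,\bigl(g_k(x)-\tau x\bigr),
\end{equation}
and $x_k$ is the positive root of $g_k(x)=x/3$. If $H\ge n/3$, then $N\le2$ (Lemma~\ref{lem:three}). For $k=1$, formula~\eqref{eq:C} is the rate of Berlekamp and Zigangirov. To our knowledge, the rate was not known for any $k\ge2$. As $k\to\infty$, it tends to
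\[
C_\infty(\tau)=\begin{cases}
\ln\frac1{2\tau}-1+2\tau, & \text{if }\tau\le\tau_\infty\approx0.2332,\\
x_\infty\,(1/3-\tau), & \text{otherwise, where }x_\infty\approx2.288.
\end{cases}
\]
Thus a round has bounded value, however many queries it contains. For example, if $5\%$ of the responses may be wrong, then in the long run a round multiplies $N$ by about $1.64$ when $k=1$, and by at most $4.07$ for any $k$.

The main difficulty is that a comparison cannot divide a likely candidate, nor move it past its neighbors. We handle this with a bounded convex regularizer that holds the quantile of every likely candidate nearly fixed during a round.

\paragraph{The batches may have unequal sizes}
For $1\ll r\ll n$ and $\tau\le\tau_\infty$, the rate $C_\infty(\tau)$ remains optimal even if the batch sizes are chosen adaptively. For $\tau=1/3-\delta$ with $\delta$ small, the optimal rate becomes $\Theta(1/\log(1/\delta))$, whereas equal batches achieve only $\Theta(\delta)$ (Theorem~\ref{th:unequal}).

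\subsection{Notation and definitions}

Algorithms are deterministic. Their queries have the form ``Is $p^*\ge b$?'' and are asked before the first price appears. Each round consists of a \emph{batch} of queries, which may depend on the responses in earlier rounds.

We use the following game on the \emph{candidates} $1,\dots,N$. A questioner asks batches of queries ``Is $i\ge j$?'' about an unknown candidate $i$, and a responder answers them. A candidate is \emph{alive} if at most $H$ responses are wrong for it. The questioner wins if at most one candidate is alive at the end. Let $N(k,r,H)$ be the largest $N$ for which the questioner can win with $r$ batches of size $k$. Let $N^*(n,r,H)$ be the same quantity for at most $r$ batches whose sizes are chosen adaptively and sum to at most $n$.

The following reduction is essentially the one in~\cite{AK}. It shows that lower bounds on the competitive ratio are upper bounds on $N$.

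\begin{lemma}\label{lem:red}
In either model, if $N$ is the largest number of candidates for which the questioner wins, then the optimal competitive ratio is $\rho=(M/m)^{1/(N+1)}$.
\end{lemma}

\begin{proof}
Let $a_i=m\rho^i$. The thresholds $a_2,\dots,a_N$ divide $[m,M]$ into $N$ intervals. The algorithm finds the index $i$ of the interval that contains $p^*$, and accepts the first price that is at least $a_i$. Either $a_i\le p^*\le a_{i+1}$, or $i=1$ and $p^*<\rho m$. In both cases the ratio is at most $\rho$.

Conversely, consider the sequences $\sigma_i=(a_1,\dots,a_i,m,\dots,m)$ of length $N+2$, for $1\le i\le N+1$. An algorithm of ratio less than $\rho$ must accept on day $i$ of $\sigma_i$. By the maximality of $N$, some sequence of responses is valid for two indices $i<j$. Given these responses, the algorithm also accepts on day $i$ of $\sigma_j$, a contradiction.
\end{proof}

Given a batch of size $k$, the \emph{position} $u_i$ of candidate $i$ is the number of queries whose correct response for $i$ is Yes. Choosing a batch amounts to choosing integers $0\le u_1\le\dots\le u_N\le k$. If $y$ responses are Yes, then at least $|u_i-y|$ of them are wrong for $i$. Equality holds for all $i$ if the Yes responses go to the $y$ smallest thresholds; we call this \emph{the response $y$}. The \emph{charge} $c_i$ of candidate $i$ is the sum of $|u_i-y|$ over the rounds so far.

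Our questioners use only the counts $y$, and ensure that at most one charge is at most $H$. Our responders use only responses of the above form, possibly after cutting a batch into smaller ones. Hence, from now on, we call $i$ alive if $c_i\le H$. Its \emph{budget} is $H-c_i$.

\section{A Fixed Number of Rounds}

In a single round, the questioner wins exactly when consecutive positions differ by more than $2H$. Thus $N(n,1,H)=\lfloor n/(2H+1)\rfloor+1$. (In particular, the exponent $2H/n$ stated for \textsc{Rlis} in~\cite{AKZ} is slightly too small when $n\gg H^2$.) We show that for $r$ rounds, $D(r,H)$ takes the place of $2H+1$.

\paragraph{Algorithm description}
Let $B=2H+1$ and $\ell=k-3B^2$, and assume for now that $k\ge5B^2$. The algorithm \emph{Delannoy Interval Search} (\DIS) keeps the alive candidates in at most $B$ groups of consecutive candidates. Group $j$ has $n_j$ members, each with budget $h_j$. Initially there is one group.

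Suppose that $s\ge2$ rounds remain. \DIS cuts group $j$ into $\lceil n_j/t_j\rceil$ cells of at most $t_j=\lfloor\ell^{s-1}/D(s,h_j)\rfloor$ consecutive candidates. The cells of a group receive consecutive positions, and consecutive groups are placed at distance $B$ from each other. The cells that stay alive become the new groups. In the last round, consecutive alive candidates with budgets $h$ and $h'$ are placed at distance $h+h'+1$.

\paragraph{Analysis}
We first treat small values of $H$.

\begin{lemma}\label{lem:dis}
If $k\ge5B^2$, then $N(k,r,H)\ge\lfloor(k-3B^2)^r/D(r,H)\rfloor$.
\end{lemma}

\begin{proof}
We show by induction on $s$ that \DIS wins in $s$ rounds if $\sum_jn_jD(s,h_j)\le\ell^s$. For $s=1$, the positions span less than $\sum_jn_j(2h_j+1)\le k$. Any two candidates are farther apart than the sum of their budgets, so at most one survives.

Let $s\ge2$. Since $\ell\ge2B^2$, we have $D(s,h_j)\le B^s\le B^2\ell^{s-2}$, and so $t_j\ge(1-B^2/\ell)\,\ell^{s-1}/D(s,h_j)$. The positions therefore span at most
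\[
\sum_j\frac{n_j}{t_j}+B^2\le\frac{\ell}{1-B^2/\ell}+B^2\le\ell+3B^2=k.
\]
Groups are more than $2H$ apart, so all survivors come from one group $j$. They form at most $2h_j+1\le B$ cells, and the new value of the sum is at most
\[
t_j\sum_{|v|\le h_j}D(s-1,h_j-|v|)=t_j\,D(s,h_j)\le\ell^{s-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:dis}
If $r$ is fixed, $k\to\infty$ and $H=o(k)$, then $N(k,r,H)\ge(1-o(1))\,k^r/D(r,H)$.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $H$ is constant or that $H\to\infty$. Lemma~\ref{lem:dis} covers the first case. In the second, let
\[
\omega=\sqrt{\min\{H,k/H\}},\quad \Delta=\lceil H/\omega\rceil,\quad k'=\lfloor k/\Delta\rfloor,\quad H'=\lfloor H/\Delta+r/2\rfloor.
\]
Run \DIS with parameters $(k',r,H')$, asking each query $\Delta$ times. If $y$ responses are Yes, report to \DIS an integer $y'$ nearest to $y/\Delta$. Since $|u_i-y'|\le|\Delta u_i-y|/\Delta+1/2$, a candidate with at most $H$ wrong responses has simulated charge at most $H'$.

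We have $H'\sim\omega\to\infty$ and $k'\sim\omega k/H$, so $H'^2=o(k')$ and Lemma~\ref{lem:dis} applies. Since $D(r,h)\sim(2h)^r/r!$ as $h\to\infty$, we obtain $k'^r/D(r,H')\sim r!\,(k/(2H))^r\sim k^r/D(r,H)$, which tends to infinity.
\end{proof}

\paragraph{Lower bounds}
The following bound holds for all values of the parameters. It matches Theorem~\ref{th:dis} when $r$ is fixed and $H=o(n)$.

\begin{theorem}\label{th:dislower}
$N^*(n,r,H)\le e^{r\sqrt{8H/n}}\,(n/r+1)^r/D(r,H)$.
\end{theorem}

\begin{proof}
Fix a winning strategy for $N$ candidates, with exactly $r$ batches, some possibly empty. Let $k_t$ and $u_{t,i}$ be the batch size and the positions in round $t$. Allow any integer $y_t$ as a response, to be read as the nearest point of $[0,k_t]$.

Since $u_{t,i}$ depends only on $y_1,\dots,y_{t-1}$, the map $(y_t)_t\mapsto(y_t-u_{t,i})_t$ is a bijection of $\mathbb Z^r$. Hence, for each $i$, exactly $D(r,H)$ sequences satisfy $\sum_t|y_t-u_{t,i}|\le H$. Candidate $i$ survives on these sequences, so the $N$ sets of sequences are disjoint.

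Fix $\lambda>0$, and draw each $y_t$ in turn with probability proportional to $e^{-\lambda\,\mathrm{dist}(y_t,[0,k_t])}$. The normalizing constant is $k_t+1+2/(e^\lambda-1)\le k_t+1+2/\lambda$. By the AM--GM inequality, each of the above sequences has probability at least $e^{-\lambda H}(n/r+1+2/\lambda)^{-r}$. Therefore
\[
N\cdot D(r,H)\le(n/r+1)^r\exp\bigl(\lambda H+2r^2/(\lambda n)\bigr).
\]
Taking the infimum over $\lambda$ completes the proof.
\end{proof}

\section{A Constant Fraction of Wrong Responses}

We begin with some properties of~\eqref{eq:C}. The function $g_k$ is increasing and strictly concave on $[0,\infty)$, with $g_k(0)=0$ and $g_k'(0)=1/2$. It increases with $k$ to $g_\infty(x)=\ln(1+x/2)$. Hence $x_k$ is well defined, and $x_k\le x_\infty$. Let
\[
\tau_k=g_k'(x_k)<1/3,\qquad V_k(\beta)=\sup_{x\ge0}\,\bigl(g_k(x)-\beta x\bigr).
\]
By concavity, $C_k(\tau)=V_k(\tau)$ if $\tau\le\tau_k$, and $C_k(\tau)=x_k(1/3-\tau)$ otherwise.

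Two facts make our estimates uniform in $k$. First, $\tau_k\ge g_k'(x_\infty)\ge\cosh^{-2}(x_\infty/2)/(2+x_\infty)>0$. Second, for $\beta\ge\beta_0>0$, the maximizers in $V_k(\beta)$ and (if $\beta<1/3$) in $C_k(\beta)$ satisfy $\ln(1+x/2)\ge\beta_0x$, so they are bounded in terms of $\beta_0$. In particular, $V_k$ is bounded and Lipschitz on $[\beta_0,\infty)$, uniformly in $k$.

\subsection{Spreading the candidates over the positions}

Suppose that candidate $i$ has weight $e^{-\lambda c_i}$. The next lemma shows how to spread this weight so that every response reduces it. In the terminology of Leinster~\cite{Lei}, part (i) computes the weighting and the magnitude of $k+1$ equally spaced points.

\begin{lemma}\label{lem:w}
Let $\lambda>0$ and $\gamma=g_k(\lambda k)$, and let $u$ and $y$ range over $\{0,\dots,k\}$.
\begin{enumerate}
\item[(i)] There are $w_u>0$ with $\sum_uw_u=e^\gamma$ and $\sum_uw_ue^{-\lambda|u-y|}=1$ for all $y$.
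\item[(ii)] For every $\kappa\in[-1,1]$, there is a probability distribution $\mu$ with
$\sum_u\mu_ue^{-\lambda|u-y|}\le e^{-\gamma+\kappa\lambda(y-k/2)}$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=e^{-\lambda}$, and let $A$ be the symmetric matrix $(z^{|u-y|})$. Direct multiplication shows that
\[
(1-z^2)(A^{-1}f)_u=\begin{cases}
f_0-zf_1,&u=0,\\
(1+z^2)f_u-z(f_{u-1}+f_{u+1}),&0<u<k,\\
f_k-zf_{k-1},&u=k.
\end{cases}
\]
Thus $w=A^{-1}\mathbf 1$ has entries $1/(1+z)$ at the two ends and $(1-z)/(1+z)$ elsewhere. They sum to $1+k\tanh(\lambda/2)$, which proves (i).

For (ii), let $s=e^{\kappa\lambda}\in[z,1/z]$ and $f_y=s^{y-k/2}$. The three expressions above are $f_u$ times $1-zs$, $(1-zs)(1-z/s)$ and $1-z/s$, respectively. Hence $A^{-1}f\ge0$. Its entries sum to $\langle w,f\rangle$, which is at least $e^\gamma$ because $w_y=w_{k-y}$ and $f_y+f_{k-y}\ge2$. Take $\mu=A^{-1}f/\langle w,f\rangle$.
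\end{proof}

Part (i) already yields an algorithm, in the spirit of~\cite{Hor,RMKWS}, which applies to all values of the parameters.

\begin{proposition}\label{prop:simple}
$\ln N(k,r,H)\ge r\,V_k(2H/n)$, where $n=kr$.
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and let $\gamma=g_k(\lambda k)$. Treat each real $v\in[1,N]$ as a candidate, with density $e^{-\lambda c_v}$. In each round, give position $u$ to a fraction $w_ue^{-\gamma}$ of the mass. Every response then multiplies the mass by $e^{-\gamma}$. If two integers $i<j$ survive, then $c_v\le c_i+c_j\le2H$ on $[i,j]$, so $e^{-2\lambda H}\le(N-1)e^{-r\gamma}$. This fails for $N=\lceil e^{r\gamma-2\lambda H}\rceil$.
\end{proof}

This algorithm pays for each error twice, and gives nothing for $H\ge n/4$. To remove the loss, we must work with indivisible candidates.

\subsection{Regularized Quantile Search algorithm}

\paragraph{Algorithm description}
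The algorithm \emph{Regularized Quantile Search} (\RQS) has parameters $\lambda>0$, $X>0$ and $\eps\in(0,1/12)$. It uses batches of size $k\le X/\lambda$. Assume that $N\ge3$, and let $\mathcal P$ be the set of probability distributions on the candidates in which every entry is at most $1/3$. For $q\in\mathcal P$, let $F_j(q)=q_1+\dots+q_j$, and define
\[
\Psi(q)=\sum_iq_i^2\bigl(9+F_i(q)^2\bigr),\qquad
R(q)=\sum_iq_i\ln q_i+K\Psi(q),\qquad K=2X/\eps^4.
\]
The \emph{potential} of the charge vector $c$ is
\[
\Phi_\lambda(c)=\min_{q\in\mathcal P}\,\bigl(\lambda\langle q,c\rangle+R(q)\bigr).
\]
This is a follow-the-regularized-leader potential~\cite{Haz} over a capped simplex, as in~\cite{WK}. The ingredient specific to comparisons is $\Psi$.

In each round, \RQS computes a minimizer $\pi$. Candidate $i$ is \emph{heavy} if $\pi_i\ge\eps$. The \emph{walls} are the indices $0$ and $N$, together with $i-1$ and $i$ for every heavy $i$. There are two kinds of states.
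\begin{itemize}
\item \textbf{Split:} Some wall $j$ has $F_j(\pi)\in[1/3,2/3]$. \RQS gives position $0$ to all $i\le j$, and position $k$ to all $i>j$.

\item \textbf{Diffuse:} There is no such wall. Then there are consecutive walls $j<j'$ with $a:=F_j(\pi)<1/3$ and $b:=1-F_{j'}(\pi)<1/3$. Let $I=\{j+1,\dots,j'\}$, let $s=1-a-b>1/3$, and let $\bar\pi$ be $\pi$ conditioned on $I$. Let $\mu$ be given by Lemma~\ref{lem:w}(ii) with $\kappa=(a-b)/s\in[-1,1]$. \RQS gives position $0$ to all $i\le j$, and position $k$ to all $i>j'$. Each $i\in I$ receives the least position $u$ such that $\mu_0+\dots+\mu_u\ge\bar\pi_{j+1}+\dots+\bar\pi_i$.
\end{itemize}
As soon as at most two candidates are alive, \RQS spends all remaining queries on a threshold that separates them.

\paragraph{Analysis}
Let $\Br(q,\pi)=\Psi(q)-\Psi(\pi)-\langle\nabla\Psi(\pi),q-\pi\rangle$. Although $0\le\Psi\le10/3$ on $\mathcal P$ for every $N$, the function $\Psi$ penalizes any movement of mass across a wall.

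\begin{lemma}\label{lem:wall}
For all $q\in\mathcal P$, we have $\Br(q,\pi)\ge0$. If $\Br(q,\pi)<\eps^4/2$, then $|F_j(q)-F_j(\pi)|\le2\eps$ for every wall $j$.
\end{lemma}

\begin{proof}
Let $\alpha=q_i-\pi_i$ and $\beta=F_i(q)-F_i(\pi)$. The $i$-th term of $\Psi$ contributes
\[
\bigl(9+F_i(q)^2\bigr)\alpha^2+2\bigl(F_i(\pi)+F_i(q)\bigr)\pi_i\alpha\beta+\pi_i^2\beta^2
\]
to $\Br(q,\pi)$. The middle term has absolute value at most $4\pi_i|\alpha\beta|\le8\alpha^2+\pi_i^2\beta^2/2$. Hence the contribution is at least $\alpha^2+\pi_i^2\beta^2/2\ge0$. If $\Br(q,\pi)<\eps^4/2$ and $i$ is heavy, it follows that $|\alpha|,|\beta|\le\eps$. This handles the wall $i$, and also the wall $i-1$, where the difference is $\beta-\alpha$. At the walls $0$ and $N$, the difference is zero.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $x=\lambda k\le X$. For every response, a round of \RQS increases $\Phi_\lambda$ by at least $x/3-O(\eps)$ in a split state, and by at least $g_k(x)-O(\eps)$ in a diffuse state. The implied constants depend only on $X$.
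\end{lemma}

\begin{proof}
Let $y$ be the response, $d_i=|u_i-y|$, and $\gamma=g_k(x)\le x/2$. All entries of $\pi$ are positive, since otherwise a small step towards the uniform distribution would decrease the objective. The objective is thus differentiable at $\pi$, and its derivative towards any point of $\mathcal P$ is nonnegative. If $q$ is a minimizer for $c+d$, it follows that
\begin{equation}\label{eq:gain}
\Phi_\lambda(c+d)-\Phi_\lambda(c)\ge\lambda\langle q,d\rangle+\KL(q\|\pi)+K\,\Br(q,\pi),
\end{equation}
where $\KL$ denotes relative entropy. All three terms are nonnegative. If $\Br(q,\pi)\ge\eps^4/2$, the last term is at least $X$, and we are done. By Lemma~\ref{lem:wall}, we may therefore assume that $|F_j(q)-F_j(\pi)|\le2\eps$ at every wall.

\smallskip\noindent\emph{Case 1: the state is split.} Then
\[
\lambda\langle q,d\rangle=\lambda F_j(q)\,y+\lambda(1-F_j(q))(k-y)\ge(1/3-2\eps)\,x.
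\]

\noindent\emph{Case 2: the state is diffuse.} No $i\in I$ is heavy. Otherwise $i-1$ and $i$ would be walls, so that $I=\{i\}$ and $\pi_i=s>1/3$. Hence all entries of $\bar\pi$ are below $3\eps$, and the distribution function of $u_i$ under $\bar\pi$ is within $3\eps$ of that of $\mu$. The function $u\mapsto e^{-\lambda|u-y|}$ has total variation at most $2$, and its values are at least $e^{-X}$. Summation by parts and Lemma~\ref{lem:w}(ii) give
\[
\sum_{i\in I}\bar\pi_ie^{-\lambda d_i}\le(1+6\eps e^X)\,e^{-\gamma+\kappa\lambda(y-k/2)}.
\]
Let $a'$, $s'$ and $b'$ be the masses of $q$ to the left of $I$, on $I$, and to the right of $I$. They are within $4\eps$ of $a$, $s$ and $b$, so $s'>0$. Let $\bar q$ be $q$ conditioned on $I$. The chain rule gives $\KL(q\|\pi)\ge s'\,\KL(\bar q\|\bar\pi)$, and Jensen's inequality gives
\[
\lambda\langle\bar q,d\rangle+\KL(\bar q\|\bar\pi)\ge-\ln\sum_{i\in I}\bar\pi_ie^{-\lambda d_i}\ge\gamma-\kappa\lambda(y-k/2)-O(\eps).
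\]
Therefore the right-hand side of~\eqref{eq:gain} is at least
\[
a'\lambda y+b'\lambda(k-y)+s'\bigl(\gamma-\kappa\lambda(y-k/2)\bigr)-O(\eps).
\]
Replacing $a',b',s'$ by $a,b,s$ changes this by $O(\eps)$. Since $s\kappa=a-b$, the terms in $y$ then cancel, leaving $(a+b)x/2+s\gamma-O(\eps)\ge\gamma-O(\eps)$.
\end{proof}

Let $S_3$ be the sum of the three smallest charges. We have $R\ge-\ln N$, and $\mathcal P$ contains the uniform distribution on any three candidates. Hence
\begin{equation}\label{eq:ends}
\Phi_\lambda(0)\ge-\ln N,\qquad\Phi_\lambda(c)\le\lambda S_3/3+4K.
\end{equation}

\begin{lemma}\label{lem:end}
Suppose that, up to and including the first moment at which at most two candidates are alive, all batches have size at most $k$ and $S_3>3H+k-(n-T)$, where $T$ is the number of queries asked so far. Then \RQS wins with $n$ queries.
\end{lemma}

\begin{proof}
While three candidates are alive, $S_3\le3H$. Thus $n-T>k$, and there is room for another batch. At the first moment at which at most two are alive, the third smallest charge is at most $H+k$. The two smallest charges then sum to more than $2H-(n-T)$. Each remaining query adds $1$ to this sum, so one of the two charges ends above $H$.
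\end{proof}

\begin{theorem}\label{th:rqs}
Let $\tau\in(0,1/3)$ and $H=\lfloor\tau kr\rfloor$. Then $\ln N(k,r,H)\ge r\,C_k(\tau)-O(r^{4/5})$, where the implied constant depends only on $\tau$.
\end{theorem}

\begin{proof}
We may assume that $r$ is large. Let $x\ge x_k$ attain the maximum in~\eqref{eq:C}, and let $\gamma=g_k(x)\le x/3$. Run \RQS with $\lambda=x/k$, $\eps=r^{-1/5}$, and a bound $X\ge x$ that depends only on $\tau$. By Lemma~\ref{lem:progress} and~\eqref{eq:ends}, after $t\le r$ rounds we have
\[
\lambda S_3/3\ge t\gamma-\ln N-E,\qquad\text{where } E=O(r\eps)+4K=O(r^{4/5}).
\]
Suppose that $\ln N\le r\gamma-\lambda H-E-x$. Since $3\gamma/\lambda\le k$, we obtain $S_3\ge3H+3k-(r-t)k$, and Lemma~\ref{lem:end} applies. Finally, $r\gamma-\lambda H\ge r\,C_k(\tau)$.
\end{proof}

\subsection{Lower bounds}

The first lemma is Berlekamp's three-candidate argument~\cite{Ber}.

\begin{lemma}\label{lem:three}
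If $s$ queries remain, and three alive candidates have total budget at least $s$, then the responder can keep two of them alive.
\end{lemma}

\begin{proof}
Answer the queries one at a time. While all three budgets are positive, agree with the majority of the three candidates, which costs at most one unit in total. Once some budget is zero, the other two sum to at least the number of remaining queries. From then on, agree with both of these candidates if possible, and otherwise contradict one whose budget is positive.
\end{proof}

By Lemma~\ref{lem:w}(i), the responder can keep $\sum_ie^{-\lambda c_i}$ large. This is not enough, because the weight may lie on a few candidates of very small charge, or on candidates that are not alive. We therefore let the responder adjust $\lambda$ during the game.

\begin{lemma}\label{lem:resp}
Let $0<\beta_0\le\beta\le1/2$ and $r\ge2$. Against at most $r$ batches of size at most $k$, the responder can ensure that at least
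$N\exp\bigl(-rV_k(\beta)-O(r^{3/4}\ln r)\bigr)$
candidates end with charge at most $\beta T+O(kr^{3/4})$, where $T$ is the number of queries asked. The implied constants depend only on $\beta_0$.
\end{lemma}

\begin{proof}
Write $V=V_k(\beta)\ge0$. For any weights $v_i\ge0$, any $\lambda\ge0$, and any batch of size $k'\le k$, there is a response $y$ such that
\begin{equation}\label{eq:resp}
\sum_iv_i\,e^{-\lambda(|u_i-y|-\beta k')}\ge e^{-V}\sum_iv_i.
\end{equation}
This is trivial if $\lambda k'=0$. Otherwise, average over $y$ with the weights of Lemma~\ref{lem:w}(i), and use $g_{k'}(\lambda k')-\beta\lambda k'\le V$.

Call $c_i-\beta T$ the \emph{excess} of $i$, where $T$ counts the queries so far. Divide the rounds into $O(r^{3/4})$ blocks of at most $b=\lceil r^{1/4}\rceil$ rounds. Between blocks, the responder keeps a set $S$ and a number $Z\in[0,r]$ such that every member of $S$ has excess at most $kbZ$. Initially $S$ contains all candidates, and $Z=0$.

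In a block of $b'$ rounds, the responder applies~\eqref{eq:resp} repeatedly with $\lambda=Z/(kb)$, starting from unit weights on $S$. Let $kb\,\xi_i$ be the change in the excess of $i$ during the block. Then $|\xi_i|\le1$, and
\[
\sum_{i\in S}e^{-Z\xi_i}\ge|S|\,e^{-b'V}.
\]
Round each $\xi_i$ up to a multiple of $1/r$. Since $Z\le r$, this changes each term by a factor of at most $e$. There are at most $2r+1$ rounded values, so some value $\xi$ is shared by a set $S'\subseteq S$ with
\[
\ln|S'|-Z\xi\ge\ln|S|-b'V-\ln(2r+1)-1.
\]
The responder continues with $S'$ and $Z'=\max\{0,Z+\xi\}$. This preserves the bound on the excess. It also preserves $Z\le r$, since $Z$ grows by at most $1$ per block.

We have $Z'^2\le Z^2+2Z\xi+1$, so the quantity $\ln|S|-Z^2/2$ drops by at most $b'V+O(\ln r)$ in the block. At the end,
\[
\ln|S|-Z^2/2\ge\ln N-rV-O(r^{3/4}\ln r).
\]
This gives the bound on $|S|$. Since $|S|\le N$, it also gives $Z=O(\sqrt r)$, so the excess is $O(kr^{3/4})$.
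\end{proof}

\begin{theorem}\label{th:rqslower}
Let $\tau\in(0,1/3)$ and $H=\lfloor\tau kr\rfloor$. Then $\ln N(k,r,H)\le r\,C_k(\tau)+O(r^{4/5})$, where the implied constant depends only on $\tau$.
\end{theorem}

\begin{proof}
If $r$ is bounded, then so is $N$, by Theorem~\ref{th:dislower} and the bound $D(r,H)\ge(\lfloor H/r\rfloor+1)^r\ge(\tau k)^r$. Assume then that $r$ is large, and let $n=kr$. Define
\[
\bar\tau=\min\{\tau,\tau_k\},\qquad\alpha=\frac{1/3-\tau}{1/3-\bar\tau}\in[1-3\tau,1].
\]
Then $C_k(\tau)=\alpha V_k(\bar\tau)$ and $\tau-\alpha\bar\tau=(1-\alpha)/3$.

In the first $\lceil\alpha r\rceil$ rounds, the responder uses Lemma~\ref{lem:resp} with $\beta=\bar\tau-r^{-1/5}$. Since $V_k$ is Lipschitz, at least $N\exp(-rC_k(\tau)-O(r^{4/5}))$ candidates then have charge at most
\[
\beta k\lceil\alpha r\rceil+O(kr^{3/4})\le\alpha\bar\tau n-1.
\]
Each of them has budget at least $(1-\alpha)n/3$, and at most $(1-\alpha)n$ queries remain. By Lemma~\ref{lem:three}, the questioner can win only if there are fewer than three such candidates.
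\end{proof}

\section{Batches of Unequal Sizes}

We first extend Lemma~\ref{lem:resp} to arbitrary batch sizes.

\begin{corollary}\label{cor:resp}
Fix $\beta\in(0,1/2]$, and let $r\to\infty$ with $r\le n$. Against at most $r$ batches of total size at most $n$, the responder can ensure that at least $N\exp(-rV_\infty(\beta)-o(r))$ candidates have charge at most $\beta n+o(n)$.
\end{corollary}

\begin{proof}
Cut the batches into at most $r+r^{7/8}$ pieces of size at most $k=\lceil n/r^{7/8}\rceil$. Apply Lemma~\ref{lem:resp}, noting that $V_k\le V_\infty$ and $kr^{3/4}=o(n)$.
\end{proof}

\begin{theorem}\label{th:unequal}
Fix $\tau\in(0,1/3)$ and let $H=\lfloor\tau n\rfloor$. Let $r\to\infty$ and $n/r\to\infty$.
\begin{enumerate}
\item[(i)] If $\tau\le\tau_\infty=1/(2+x_\infty)$, then $\ln N^*(n,r,H)=\bigl(\ln\frac1{2\tau}-1+2\tau+o(1)\bigr)\,r$.
\item[(ii)] If $\delta=1/3-\tau\le1/60$, then eventually $\ln N^*(n,r,H)=\Theta\bigl(r/\ln(1/\delta)\bigr)$, with absolute implied constants.
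\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} The stated rate is $V_\infty(\tau)$, and it is attained at $x=1/\tau-2\ge x_\infty\ge x_k$. Corollary~\ref{cor:resp}, with $\beta$ slightly below $\tau$, shows that it cannot be exceeded. To attain it, apply Theorem~\ref{th:rqs} with $k=\lfloor n/r\rfloor$ and an error fraction $\tau'$ slightly above $\tau$, and note that $C_k(\tau')\ge g_k(x)-\tau'x\to g_\infty(x)-\tau'x$.

\smallskip\noindent\emph{Part (ii), the algorithm.} Let $L=\ln N$, where $L\to\infty$ and $L=o(n)$. It suffices to win in $O(L\ln(1/\delta))$ rounds. Run \RQS with $X=3/\delta$, $\eps=L^{-1/5}$ and $\lambda=1/\theta$, where $\theta$ starts at $\delta n/(2L)$ and grows. The kind of a state does not depend on the batch size, so we may choose the size as follows. In a split state, ask $k=\lceil n/L\rceil$ queries. In a diffuse state, ask $k=\lceil\theta\rceil$ queries, and then replace $\theta$ by $\min\{(1+\frac1{20L})\theta,\,n/L\}$. In both cases $1\le\lambda k\le X$.

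Consider $\Lambda=\theta\,\Phi_{1/\theta}(c)=\min_{q\in\mathcal P}(\langle q,c\rangle+\theta R(q))$, which starts at no less than $-\delta n/2$. By Lemma~\ref{lem:progress}, a split round increases $\Lambda$ by at least $(1/3-o(1))k$. In a diffuse round we have $x\to1$ and $k\to\infty$, so $g_k(x)-x/3\to\ln\frac32-\frac13>\frac1{20}$. Such a round thus increases $\Lambda$ by at least $k/3+\theta/20$. Since $R\ge-L$, the update of $\theta$ then costs at most $\theta/20$.

We have $K\theta=o(n)$ throughout. By~\eqref{eq:ends}, after $T\le n$ queries,
\[
S_3\ge T-\tfrac32\delta n-o(n)\ge3H-(n-T)+\tfrac32\delta n-o(n).
\]
Lemma~\ref{lem:end} applies, because $\lceil n/L\rceil=o(n)$. At most $L$ rounds have size $\lceil n/L\rceil$, and $O(L\ln(1/\delta))$ diffuse rounds have $\theta<n/L$. The final separation takes one more round.

\smallskip\noindent\emph{Part (ii), the lower bound.} Assume that the questioner always asks exactly $n$ queries. Let $J=\lfloor\log_{30}(1/(2\delta))\rfloor\ge1$, and let $n_j=30^j\lceil\delta n\rceil\le n$ for $0\le j\le J$. For $j\ge1$, \emph{stage} $j$ consists of the queries numbered $n_{j-1}+1,\dots,n_j$. After cutting the batches at the stage boundaries, the stages contain at most $r+J$ batches in total. Hence some stage has at most $r'=\lfloor r/J\rfloor+1$ batches.

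At the start of each stage, the responder begins the strategy of Corollary~\ref{cor:resp} afresh, on all $N$ candidates, for $r'$ batches and $\beta=1/4$. If the stage lasts longer, the responder answers the rest of it arbitrarily. Consider the end of the first stage $j$ that has at most $r'$ batches. Every charge was at most $n_{j-1}=n_j/30$ when this stage began. So at least $N\exp(-r'V_\infty(1/4)-o(r))$ candidates now have budget at least
\[
H-\frac{n_j}{30}-\frac{n_j}4-o(n)=\frac{n-n_j}3+\frac{n_j}{20}-\delta n-o(n)\ge\frac{n-n_j}3,
\]
where we used $n_j\ge30\delta n$. By Lemma~\ref{lem:three}, a winning questioner leaves fewer than three such candidates. Therefore $\ln N\le(V_\infty(1/4)+o(1))\,r/J$.
\end{proof}

\section{Conclusion}

We determined the value of a round of comparison queries for online search, both for a fixed number of rounds with $o(n)$ errors and for a constant fraction of errors. In the latter setting, Lemma~\ref{lem:red} and Theorems~\ref{th:rqs} and~\ref{th:rqslower} show that, as $\zeta\to0$, a competitive ratio of $1+\zeta$ takes $(1+o(1))\ln\bigl(\ln(M/m)/\zeta\bigr)/C_k(\tau)$ rounds of $k$ queries.

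Three questions remain. For unequal batches, we do not know the exact rate when $\tau_\infty<\tau<1/3$. When $r\to\infty$ and $H/n\to0$ together, Lemma~\ref{lem:dis}, Proposition~\ref{prop:simple} and Theorem~\ref{th:dislower} apply, but they do not always determine $\ln N$ to within $o(r)$. Finally, \RQS solves a convex program with one variable per candidate price in each round, and it would be useful to attain the same rate in time polynomial in $n$.

\end{document}
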